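# Efficient First-Order Reinforcement Learning in Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Density Estimation, Simulated Counts, and Reweighting by Value

**Abstract.** A first-order regret bound scales with the cumulative loss $L^\star$ of the best policy instead of the number of rounds. Foster and Krishnamurthy (2021) obtained the optimal such bound for contextual bandits by a reduction to log-loss regression. We prove the corresponding theorem for reinforcement learning with rich observations. In each of $T$ episodes an adversary picks a context. The context determines a Markov decision process (MDP) with horizon $H$, $A$ actions, an arbitrary state space, and transitions of rank at most $d$ with unknown features. Given an online density estimator with log-loss regret $R$, our algorithm has regret
$$\widetilde O\big(\sqrt{L^\star\cdot dAH\cdot R}+dAH\cdot R\big).$$
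It uses $\mathrm{poly}(T,A,H)$ operations and queries to the estimator, and it needs no planning oracle. For a finite model class $\mathcal M$, one can replace $R$ by $\log|\mathcal M|$, and both terms are then minimax optimal up to logarithmic factors. To our knowledge, no first-order regret bound was known for low-rank or Block MDPs with unknown features, even without contexts and with unlimited computation.

## 1 Introduction

A learner should pay little for exploration on a task where the best policy rarely fails. First-order bounds make this precise: regret grows like $\sqrt{L^\star}$, and it is polylogarithmic in $T$ when some policy has no loss.

For contextual bandits this is now well understood. Following a question of Agarwal et al. (2017), Allen-Zhu et al. (2018) attained the optimal rate. Foster and Krishnamurthy (2021) attained it efficiently under realizability. Their algorithm, FastCB, has regret $O(\sqrt{L^\star A\log|\mathcal F|}+A\log|\mathcal F|)$ for *every* finite class $\mathcal F$ of loss predictors. They named adaptivity in reinforcement learning as a direction for further work.

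The standard extension of contextual bandits to long horizons is the low-rank MDP with unknown features, which includes the Block MDP. Two kinds of first-order guarantee are known for reinforcement learning with general function classes. Regret bounds require a small eluder dimension (Wang et al., 2023, 2024; Bakhtiari et al., 2026), which low rank does not provide even when $H=1$. Bounds that cover low-rank MDPs (Wang et al., 2023, 2024) are PAC bounds, so they do not charge the learner for the uniformly random actions it takes to explore. In a small-loss problem that charge is the main difficulty, since one random action can cost far more than an entire optimal episode.

**Contributions.** We show that the FastCB guarantee holds for contextual low-rank MDPs, with $A$ replaced by $dAH$, up to logarithmic factors (Theorem 1). The reduction runs in polynomial time for any state space. We prove a matching lower bound (Theorem 2). We also show that coverability, the property of low-rank MDPs that underlies known $\sqrt T$ bounds, is too weak to give first-order regret (Proposition 1).

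**Technical highlights.** The algorithm rehearses exploration inside the predicted model and then plays one of the rehearsed policies. The analysis has three main ingredients.

1. *Bonuses reweighted by value.* Each exploration bonus is scaled by the ratio of the predicted loss-to-go after a transition to that before it. These bonuses pay for prediction errors in any MDP.
2. *Coverage after conditioning.* A low-rank kernel remains coverable after conditioning on any set of next states. Applied to the level sets of the value function, this bounds the cost of the bonuses. Only the true MDP needs low rank, so the estimator may be improper.
3. *Stopping the count.* A simulated trajectory stops adding to the counts at its first poorly covered step. This keeps one wrongly predicted transition from creating false coverage in many layers, and it gives the optimal power of $H$.

**On the oracle model.** Like FastCB, the algorithm is efficient relative to an online log-loss oracle. Our oracle predicts transitions as well as losses, and we must be able to evaluate and sample its predictions. The polynomial in the running time is large, and we make no claim of practicality.

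### 1.1 Organization

Section 2 gives the algorithm and the main results. Section 3 explains the analysis. Examples and related work are in Sections 4 and 5. The appendices contain all proofs.

## 2 An Efficient First-Order Algorithm for Low-Rank MDPs

Fix disjoint state spaces $\mathcal S_1,\dots,\mathcal S_H$ with $\sigma$-finite base measures $ds$, and a set $\mathcal A$ of $A$ actions. Let $\mathcal Z_h=\mathcal S_h\times\mathcal A$, and let $\mathcal Z_0=\{\circ\}$ contain a dummy starting point. An MDP $M=(P,f)$ consists of densities $P(\cdot|z)$ on $\mathcal S_h$ for $z\in\mathcal Z_{h-1}$, and mean losses $f(z)\in[0,1]$. All functions are assumed measurable.

An episode starts at $z_0=\circ$. At step $h$, conditionally on the past, $s_h$ is drawn from $P(\cdot|z_{h-1})$. The learner picks $a_h$, which defines $z_h=(s_h,a_h)$, and observes $\ell_h\in[0,1]$ with conditional mean $f(z_h)$. The loss of the episode is $\frac1H\sum_h\ell_h$. We write $J(\pi)$ for its expectation under a policy $\pi$, and $J^\star=\min_\pi J(\pi)$.

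There are $T\ge2$ episodes. Before episode $t$, an adaptive adversary reveals a context $x_t$, and the episode takes place in the MDP $M^\star(x_t)$. Define
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J_t(\pi_t)-J_t^\star\big),\qquad L^\star=\mathbb E\sum_{t=1}^TJ_t^\star .$$

**Assumption 1 (Realizability and low rank).** The map $M^\star$ belongs to a given class $\mathcal M$ of maps from contexts to MDPs. For every context $x$ and layer $h$, the transitions of $M^\star(x)$ have the form $P(s|z)=\langle\phi(z),\mu(s)\rangle$ with $\phi(z),\mu(s)\in\mathbb R^d$.

The maps $\phi$ and $\mu$ are unknown and may depend on $x$ and $h$. The losses need not be linear in $\phi$. Realizable contextual bandits are the case of one layer and one state.

**Additional notation.** We write $Pg(z)=\int P(s|z)g(s)\,ds$, and set $P(\cdot|z)=0$ for $z\in\mathcal Z_H$ and $f(\circ)=0$. The symbol $\int g\,dz$ means $\sum_{h\ge1}\sum_a\int_{\mathcal S_h}g(s,a)\,ds$. A *truncated* kernel $\bar P$ has total mass at most one. The missing mass stops the episode, and all terms after the stop count as zero. Expectations over a trajectory under $P$, $\hat P$ and $\bar P$ are written $\mathbb E^\pi$, $\hat{\mathbb E}^\pi$ and $\bar{\mathbb E}^\pi$. The notation $O(\cdot)$ hides only absolute constants, and $\wedge$ denotes a minimum.

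### 2.1 Algorithm and Main Result

**Online density estimation oracles.** Given $x_t$ and the past data, the oracle outputs an MDP $\hat M_t=(\hat P,\hat f)$ of any rank. A *query* evaluates $\hat P(s|z)$ or $\hat f(z)$, or draws a sample from $\hat P(\cdot|z)$. The log loss of an MDP on a trajectory $\tau$ is
$$\ell_{\log}(M,\tau)=\sum_{h=1}^H\Big[\log\frac1{P(s_h|z_{h-1})}+\ell_h\log\frac1{f(z_h)}+(1-\ell_h)\log\frac1{1-f(z_h)}\Big].$$

**Assumption 2.** For a known $R\ge1$ and every sequence of contexts and trajectories,
$$\sum_{t=1}^T\ell_{\log}(\hat M_t,\tau_t)-\inf_{M\in\mathcal M}\sum_{t=1}^T\ell_{\log}(M(x_t),\tau_t)\le R .$$

**The algorithm.** Set
$$\kappa=128\,dAH\log_2^2(4T),\qquad n=T^2,\qquad m=T^3 .$$

> **Algorithm 1: FastRL**
>
> For epochs $j=0,1,\dots$, restart the oracle and set $\gamma=2^{1+j/2}\kappa$. In each episode $t$:
>
> 1. Observe $x_t$ and obtain $\hat M_t$ from the oracle.
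> 2. Play $\pi_t=\mathrm{Explore}(\hat M_t,\gamma)$ and give the trajectory to the oracle.
> 3. End the epoch if its episode losses sum to at least $2^j\kappa R$.

Explore truncates the prediction so that planning becomes tractable.

> **Algorithm 2: Explore$(\hat M,\gamma)$**
>
> For $k=1,\dots,m$:
>
> 1. For $s\in\mathcal S_h$, let $\bar P(s|z)=\hat P(s|z)\wedge\sum_{j<k}\hat P(s|y^j_{h-1})$.
> 2. Let $\pi^k=\mathrm{Allocate}(\bar P,\hat f,\gamma)$.
> 3. Simulate $\pi^k$ in $\hat M$, and call the visited pairs $y^k_0,\dots,y^k_H$.
>
> Return $\pi^k$ for a uniformly random $k$.

Allocate decides how much to explore. Its two planning steps use the sampling procedure of Lemma 6.

> **Algorithm 3: Allocate$(\bar P,\hat f,\gamma)$**
>
> Compute an approximately optimal action-value function $Q\in[0,1]$ for $(\bar P,\hat f)$. Let $V(s)=\min_aQ(s,a)$ and $\Delta(s,a)=Q(s,a)-V(s)$. Call an action *greedy* if its gap $\Delta$ is zero. Set $N_1=0$ and
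> $$\lambda=\frac{Q(\circ)+1/T}{\gamma},\qquad r(z,s)=\bar P(s|z)\Big(1+\frac{V(s)}{Q(z)+1/T}\Big).$$
> For $i=1,\dots,n$:
>
> 1. Define the bonus $b_i(z,s,a)=4\wedge\dfrac{\lambda\,r(z,s)}{N_i(s,a)}$, equal to $4$ if $N_i(s,a)=0$. A step is *saturated* if its bonus is $4$. Let $\sigma$ be the first saturated step of a trajectory, or $\infty$ if there is none.
> 2. Find $\pi_i$ that approximately maximizes $B_i(\pi)-C(\pi)$, where
> $$B_i(\pi)=\bar{\mathbb E}^\pi\sum_{h\le\sigma}b_i(z_{h-1},s_h,a_h),\qquad C(\pi)=\bar{\mathbb E}^\pi\sum_{h=1}^H\Delta(z_h).$$
> This policy plays an action $\pi_i(z_{h-1},s_h)$ for $h\le\sigma$, and is greedy afterwards.
> 3. Simulate $\pi_i$ under $\bar P$, obtaining $z^i_0,z^i_1,\dots$. For $s\in\mathcal S_h$, let
> $$\nu_i(s,a)=\bar P(s|z^i_{h-1})\,\mathbf 1\{\pi_i(z^i_{h-1},s)=a\}$$
> if the simulation reaches $z^i_{h-1}$ with steps $1,\dots,h-1$ unsaturated. Otherwise let $\nu_i(s,a)=0$. Set $N_{i+1}=N_i+\nu_i/n$.
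>
> Return $\pi_i$ for a uniformly random $i$.

With one layer and one state, the loop roughly equalizes $b_i-\Delta$ across actions. An action with a large gap is then played with probability of order $Q(\circ)/(\gamma\Delta)$, as in the reweighted inverse gap weighting of FastCB.

**Theorem 1 (Main theorem).** *Under Assumptions 1 and 2, FastRL satisfies*
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\sqrt{L^\star\cdot dAH\cdot R}\,\log T+dAH\cdot R\log^2T\Big).$$
*It does not need to know $L^\star$. Each episode takes $\mathrm{poly}(T,A,H)$ queries and arithmetic operations.*

*If $\mathcal M$ is finite and $|\mathcal M|\ge2$, the predictor of Proposition 2 can replace the oracle. The bound then holds under Assumption 1 alone, with $R=48\log|\mathcal M|$.*

Neither term can be improved by more than logarithmic factors.

**Theorem 2 (Lower bound).** *Let $d\ge8$, $A\ge2$, $H\ge4\log_2d$ and $k\ge1$ be integers, and let $0\le L\le T$. There are a class $\mathcal M$ of rank at most $d$ with $\log|\mathcal M|\le k\log(dAH)$, and a sequence of contexts, with the following property. Every model has $L^\star\le L$, and every algorithm has, on some model,*
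$$\mathbb E[\mathrm{Reg}(T)]=\Omega\Big(T\wedge\big(\sqrt{L\cdot dAH\cdot k}+dAH\cdot k\big)\Big).$$

## 3 Overview of Analysis

We first identify the property of low-rank MDPs that makes first-order regret possible. We then turn it into an inequality for a single episode.

### 3.1 Warmup: From Coverability to Conditional Coverage

The coverability coefficient of a finite MDP is $\max_h\sum_{z\in\mathcal Z_h}\sup_\pi\Pr^\pi[z_h=z]$. It is at most $dA$ for MDPs of rank $d$, and it supports $\sqrt T$ regret bounds (Xie et al., 2023). It does not support first-order bounds.

**Proposition 1 (Coverability is not enough).** *Let $T=4^j$ with $j\ge1$. There is a class of $\sqrt T$ MDPs with $A=2$, $H=j+1$, coverability at most $4$ and $L^\star=0$, on which every algorithm has worst-case expected regret $\Omega(\sqrt T/\log T)$.*

The construction hides a large search problem behind a rare event. Low rank prevents this, because conditioning cannot increase rank.

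**Lemma 1 (Conditional coverage).** *Let $P$ have rank at most $d$. For every measurable $E\subseteq\mathcal S_h$ there is a function $w_E\ge0$ with $\int w_E\le d$ such that, for every $z\in\mathcal Z_{h-1}$,*
$$P(s|z)\le P(E|z)\,w_E(s)\quad\text{for almost every }s\in E.$$

This is the only consequence of low rank that we use.

### 3.2 Reweighted Bonuses and the Per-Episode Inequality

Fix an episode, with true MDP $(P,f)$ and prediction $(\hat P,\hat f)$. Define the local and cumulative prediction errors
$$D(z)=\int\Big(\sqrt{\hat P(s|z)}-\sqrt{P(s|z)}\Big)^2ds+\Big(\sqrt{\hat f(z)}-\sqrt{f(z)}\Big)^2,\qquad Y_h=\sum_{j=0}^hD(z_j).$$
Let $Y=Y_H$ and $\mathrm{Err}(\pi)=\mathbb E^\pi[1\wedge Y]$.

**Theorem 3 (First-order per-episode inequality).** *Suppose $P$ has rank at most $d$ and $2\kappa\le\gamma\le T$. For every prediction $\hat M$, the random policy $\pi=\mathrm{Explore}(\hat M,\gamma)$ satisfies*
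$$\mathbb E[J(\pi)]-J^\star\le\frac{3\kappa}{\gamma}\,\mathbb E[J(\pi)]+O\Big(\gamma\,\mathbb E[\mathrm{Err}(\pi)]+\frac1T\Big).$$

The proof rests on three lemmas about one call to Allocate. Define $\bar D$, $\bar Y_h$ and $\bar Y$ as above, with $\bar P$ in place of $\hat P$. Let
$$\mathcal I(N)=\bar D(\circ)+\int N\bar D\,dz,\qquad \bar e=\mathbb E\Big[\frac1n\sum_{i=1}^n\bar{\mathbb E}^{\pi_i}[1\wedge\bar Y]\Big].$$
The planning error of $Q$ is measured by
$$\xi(z)=\big|Q(z)-\hat f(z)/H-\bar PV(z)\big|,\qquad\varepsilon_0=\sup_\pi\bar{\mathbb E}^\pi\sum_{h=0}^H\xi(z_h).$$
Finally, let $G_i=\sup_\pi\{B_i(\pi)-C(\pi)\}$. The greedy policy shows that $G_i\ge0$.

Suppose the prediction overestimates the optimal loss. The first lemma says that either some policy's bonus exceeds its gaps, or the counts lie where the prediction is wrong.

**Lemma 2.** *For every $i$,*
$$Q(\circ)-J^\star\le G_i/2+\lambda+392\,\gamma\,\big(\lambda\wedge\mathcal I(N_i)\big)+3\varepsilon_0 .$$

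The proof cannot simply follow the optimal policy, whose predicted loss may be far above $Q(\circ)$. It uses a policy that follows the optimal one until the first large error, tests the optimal action there with probability $V/Q$, and then turns greedy.

The second lemma bounds the total bonus. This is where Lemma 1 is applied to the level sets of $V$.

**Lemma 3.** $\ \mathbb E\big[\frac1n\sum_iB_i(\pi_i)\big]\le\kappa\,\mathbb E[\lambda]+60H\bar e+4T\,\mathbb E[\varepsilon_0]$.

The third lemma relates the simulated counts to the error of whole trajectories. Stopping the count at saturation avoids a factor of $H$ here.

**Lemma 4.** $\ \mathbb E\big[\lambda\wedge\mathcal I(N_{n+1})\big]\le22\,\bar e$.

## 4 Examples

The proof of Theorem 1 uses the oracle only through the guarantee
$$\mathbb E\sum_{t=1}^T\mathrm{Err}_t(\pi_t)\le R\quad\text{for every adaptive choice of contexts and policies.}\tag{1}$$

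**Proposition 2.** *For every finite class $\mathcal M$ containing $M^\star$, there is a predictor that satisfies (1) with $R=48\log|\mathcal M|$.*

This predictor enumerates the class, as the aggregating algorithm does for FastCB.

**Example 1 (Low-rank and Block MDPs).** A finite class of rank-$d$ models gives regret $\widetilde O(\sqrt{L^\star dAH\log|\mathcal M|}+dAH\log|\mathcal M|)$. A Block MDP with $S$ latent states per layer has $d\le S$, whatever its observation space and decoder.

**Example 2 (Mixtures of known models).** Suppose that in each layer $P$ and $f$ are unknown convex combinations of $p$ known context-dependent kernels and loss functions. Suppose also that these can be evaluated, that the kernels can be sampled, and that Assumption 1 holds. Continuous exponential weights gives $R=O(Hp\log T)$ and can be implemented by log-concave sampling (Cover, 1991; Kalai and Vempala, 2002). The regret is $\widetilde O(H\sqrt{L^\star dAp}+H^2dAp)$.

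**Example 3 (Beyond low rank).** Let $P(s|z)\propto P_0(s|z)e^{g(z,s)}$, where $P_0$ has rank $d$ and $g$ is any function with $|g|\le\beta$. The rank of $P$ can be infinite. Its conditional density on any set is at most $e^{2\beta}$ times that of $P_0$, so Lemma 1 and Theorem 1 hold with $e^{2\beta}d$ in place of $d$.

## 5 Related Work

**Contextual bandits.** The form of Theorem 3, and the idea of scaling exploration by the predicted optimal loss, come from Foster and Krishnamurthy (2021). Recent first-order results treat classification oracles (arXiv:2612.44162) and large action spaces (arXiv:2612.34157). One cannot replace $L^\star$ by the total variance in Theorem 1, even when $H=1$ (Jia et al., 2024).

**First-order reinforcement learning.** Lee et al. (2020) prove small-loss bounds for tabular MDPs. Wagenmaker et al. (2022) prove small-reward bounds when the features are known. The closest work is that of Wang et al. (2023, 2024), discussed in Section 1. Their methods learn return distributions, whereas we assume a model class.

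**Low-rank MDPs.** Agarwal et al. (2020) and Uehara et al. (2022) give PAC algorithms based on maximum likelihood. Xie et al. (2023) obtain $\sqrt T$ regret through coverability with an inefficient algorithm, and Lemma 3 adapts their potential argument. Without the reweighting by value, our bonus is close to the pushforward coverage objective of Amortila et al. (2024).

**Reductions to estimation.** Theorem 3 is a first-order bound of the decision-estimation type introduced by Foster et al. (2021). That paper and Levy et al. (2023) give efficient worst-case reductions for tabular MDPs. Qian et al. (2024) discard unreliable predicted transitions through "trusted" occupancy measures, an idea related to Lemma 4. Ending a trajectory at a poorly known step goes back to R-max (Brafman and Tennenholtz, 2002).

**Other tools.** Lemma 1 is a barycentric spanner argument (Awerbuch and Kleinberg, 2008). Lemma 5 is a variant of Hellinger subadditivity (see Foster et al., 2021). Lemma 6 uses the random mesh method of Rust (1997) and Broadie and Glasserman (2004). Proposition 2 combines tempered exponential weights (Zhang, 2006) with a metric median (Hsu and Sabato, 2016). Theorem 2 uses the construction of Domingues et al. (2021), repeated across contexts as in Agarwal et al. (2012).

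## 6 Discussion

Contextual low-rank MDPs admit the same first-order guarantee as contextual bandits with $dAH$ actions, and online density estimation suffices to attain it in polynomial time. We leave three questions open. The first is whether offline maximum likelihood suffices when contexts are stochastic. The second is whether a value function class can replace the model class. The third is whether the rate is also optimal with a single context, since our lower bound uses several contexts to obtain the factor $\log|\mathcal M|$.

## A Proofs for the Upper Bound

### A.1 Preliminaries

For nonnegative densities let $D_{\mathrm H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. If $0\le g\le b$, the triangle inequality in $L^2$ gives
$$\sqrt{\textstyle\int pg}\le\sqrt{\textstyle\int qg}+\sqrt b\,D_{\mathrm H}(p,q),\qquad\text{so}\qquad\textstyle\int pg\le2\int qg+2b\,D_{\mathrm H}^2(p,q).\tag{2}$$

**Lemma 5 (Change of model).** *Let $\pi$ choose actions deterministically from the states seen so far, and let $\hat J(\pi)$ be its expected loss in $\hat M$. Then*
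$$\hat{\mathbb E}^\pi[1\wedge Y]\le94\,\mathrm{Err}(\pi),\qquad\sqrt{J(\pi)}\le\sqrt{\hat J(\pi)}+8\sqrt{\mathrm{Err}(\pi)}.$$

**Proof.** Write $e=\mathrm{Err}(\pi)$. Let $p$ and $\hat p$ be the laws of the state sequence under $P$ and $\hat P$. Let $p'$ be the law that leaves $z_h$ according to $\hat P$ if $Y_h\le1/2$, and according to $P$ otherwise. Put
$$Y'=\sum_hD(z_h)\mathbf 1\{Y_h\le1/2\}\le Y\wedge\tfrac12 .$$
Let $p_h$ and $p'_h$ be the laws of the first $h$ states. Telescoping the affinities $\int\sqrt{p_hp'_h}$ gives
$$D_{\mathrm H}^2(p,p')\le\sum_h\int\sqrt{p_hp_h'}\;D(z_h)\mathbf 1\{Y_h\le1/2\}\le\tfrac12\big(\mathbb E_pY'+\mathbb E_{p'}Y'\big).$$
By (2), $\mathbb E_{p'}Y'\le2e+D_{\mathrm H}^2(p,p')$. Hence $D_{\mathrm H}^2(p,p')\le3e$.

The laws $p'$ and $\hat p$ agree on $\{Y\le1/2\}$, so
$$D_{\mathrm H}^2(p',\hat p)\le2p'(Y>1/2)\le4p(Y>1/2)+12e\le20e.$$
Therefore $D_{\mathrm H}^2(p,\hat p)\le46e$, and (2) gives the first claim.

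For the second, let $F=\frac1H\sum_hf(z_h)$, and define $\hat F$ from $\hat f$ in the same way. On every trajectory, $(\sqrt F-\sqrt{\hat F})^2\le1\wedge Y$. Thus $\sqrt{\mathbb E_pF}\le\sqrt{\mathbb E_p\hat F}+\sqrt e$. Now apply (2) to $\hat F$. ∎

Next we specify the planner. Let $u(z,s,a)$ take values in a closed interval $I$ with $0\in I\subseteq[-1,4]$, and let $\chi(z,s,a)\in\{0,1\}$. For a function $W$ on pairs that vanishes on $\mathcal Z_H$, define
$$v(z,s)=\max_a\{u(z,s,a)+\chi(z,s,a)W(s,a)\},$$
$$\mathrm{res}(W)=\sup_\pi\bar{\mathbb E}^\pi\sum_{h=0}^{H-1}\Big|W(z_h)-\int\bar P(s|z_h)v(z_h,s)\,ds\Big|.$$

**Lemma 6 (Planning).** *Let $\bar P$ be a kernel built by Explore. From $\mathrm{poly}(T,A,H)$ sampled states one can construct $W$, with values in $(H-h)I$ on $\mathcal Z_h$, such that $\mathbb E[\mathrm{res}(W)]\le T^{-2}$.*

*Let $\sigma$ be the first step with $\chi=0$. Playing the maximizer in $v$ attains $\sup_\pi\bar{\mathbb E}^\pi\sum_{h\le\sigma}u(z_{h-1},s_h,a_h)$ up to $2\,\mathrm{res}(W)$. The supremum includes randomized, history-dependent policies.*

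**Proof.** In the first iteration of Explore, $\bar P=0$ and we take $W=0$. In iteration $k>1$, let $q_h$ be the average of $\hat P(\cdot|y^j_{h-1})$ over $j<k$. We can sample and evaluate $q_h$, and $\bar P(s|z)\le m\,q_h(s)$.

Draw $K$ fresh states $s_h^1,\dots,s_h^K$ from each $q_h$. Going backwards in $h$, define $W(z)$ for $z\in\mathcal Z_{h-1}$ as the projection onto $(H-h+1)I$ of
$$\frac1K\sum_{l=1}^K\frac{\bar P(s_h^l|z)}{q_h(s_h^l)}\,v(z,s_h^l).\tag{3}$$
Fix $z$ and condition on the samples in later layers. Then (3) is unbiased for $\int\bar P(s|z)v(z,s)\,ds$, which lies in $(H-h+1)I$. Its terms are bounded by $4mH$, so the expected absolute error at $z$ is at most $4mH/\sqrt K$.

Under any policy, the density of $z_h$ at $(s,a)$ is at most $m\,q_h(s)$. Integrating the error against this bound gives $\mathbb E[\mathrm{res}(W)]\le4m^2AH^2/\sqrt K$. Take $K=(4m^2AH^2T^2)^2$.

For the last claim, every policy has $u+\chi W(z_h)\le v(z_{h-1},s_h)$ at step $h$, with equality for the maximizer. Multiply by $\mathbf 1\{h\le\sigma\}$, take expectations and telescope. Every policy earns at most $W(\circ)+\mathrm{res}(W)$, and the maximizer earns at least $W(\circ)-\mathrm{res}(W)$. ∎

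Allocate uses Lemma 6 in two ways.

- With $u=-\hat f(s,a)/H$, $I=[-1/H,0]$ and $\chi=1$, it sets $Q=\hat f/H-W$. Then $Q\in[0,1]$ and $\mathbb E[\varepsilon_0]\le T^{-2}$.
- With $u=b_i-\Delta$ and $\chi=\mathbf 1\{b_i<4\}$, it obtains $\pi_i$. Gaps are nonnegative and $\pi_i$ is greedy after $\sigma$, so
$$G_i+C(\pi_i)\le B_i(\pi_i)+\varepsilon_i,\qquad\text{where }\mathbb E[\varepsilon_i]\le2T^{-2}.\tag{4}$$

Let $\bar J$ denote expected loss under $(\bar P,\hat f)$. Telescoping $Q(z_h)=V(s_h)+\Delta(z_h)$ with the definition of $\xi$ shows that, for every $\pi$ and $h$,
$$\big|\bar J(\pi)-Q(\circ)-C(\pi)\big|\le\varepsilon_0,\qquad\bar{\mathbb E}^\pi[Q(z_h)]\le Q(\circ)+C(\pi)+\varepsilon_0.\tag{5}$$

### A.2 Proof of Theorem 1

**Estimation error.** Condition on the past, $x_t$ and $\pi_t$. The expectation of $\ell_{\log}(\hat M_t,\tau_t)-\ell_{\log}(M^\star(x_t),\tau_t)$ is the expected sum, along the trajectory, of the KL divergences between transitions and the binary KL divergences between mean losses. Since KL divergence dominates $D_{\mathrm H}^2$, it is at least $\mathbb E^{\pi_t}[Y]\ge\mathrm{Err}_t(\pi_t)$. So Assumption 2 implies (1). For finite classes, Proposition 2 gives (1) directly. Errors are nonnegative, so (1) also holds for a run that ends early.

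**Regret.** If $T<8\kappa$ the bound is trivial, so assume $T\ge8\kappa$. Let $L_T\le T$ be the total realized loss. Epoch $j\ge1$ starts only if $2^{j-1}\kappa R\le L_T$. Hence every epoch has $2\kappa\le\gamma\le\sqrt{8\kappa T}\le T$, and Theorem 3 applies.

Condition on the start of epoch $j$. Whether an episode belongs to this epoch is determined before it is played. So the expected sum of $J_t(\pi_t)$ over the epoch equals the expected realized loss, which is at most $2^j\kappa R+1$. By Theorem 3 and (1), the expected regret of the epoch is at most
$$\frac{3\kappa}{\gamma}(2^j\kappa R+1)+O(\gamma R+1)=O(2^{j/2}\kappa R).$$
The sum of these bounds over the epochs that start is $O(\kappa R+\sqrt{\kappa RL_T})$. Since $\mathbb E[L_T]=L^\star+\mathbb E[\mathrm{Reg}(T)]$, Jensen's inequality gives
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\kappa R+\sqrt{\kappa R\,(L^\star+\mathbb E[\mathrm{Reg}(T)])}\Big).$$
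Solving this inequality gives $O(\sqrt{\kappa RL^\star}+\kappa R)$, as claimed.

**Running time.** To simulate $\bar P$, draw $s$ from $\hat P(\cdot|z)$ and continue with probability $\bar P(s|z)/\hat P(s|z)$. Each planning call stores, at its own sampled states, the values of $W$, $Q$ and $N_i$ that it uses. By (3), evaluating $Q$ or any $W$ at a new pair then takes polynomial time, with no recursion across layers. To evaluate $N_i$ at a new state $s\in\mathcal S_h$, compute $\pi_j(z^j_{h-1},s)$ and $N_{j+1}(s,\cdot)$ for $j=1,\dots,i-1$ in order. There are $m(n+1)$ planning calls per episode, so the total cost is polynomial. ∎

### A.3 Proof of Theorem 3

**Step 1: One call to Allocate.** Combine Lemma 2 with (4) and (5). Since $G_i\ge0$ and $N_i\le N_{n+1}$,
$$\bar J(\pi_i)-J^\star\le B_i(\pi_i)+\lambda+392\gamma\big(\lambda\wedge\mathcal I(N_{n+1})\big)+4\varepsilon_0+\varepsilon_i .$$
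Average over $i$ and apply Lemmas 3 and 4. By (5), $\gamma\lambda\le\bar J(\pi_i)+\varepsilon_0+1/T$. Using $H\le\gamma$, we find that the returned policy $\pi$ satisfies
$$(1-2\kappa/\gamma)\,\mathbb E[\bar J(\pi)]\le J^\star+O(\gamma\bar e+1/T).\tag{6}$$

**Step 2: The effect of truncation.** Let $\delta(z)=\int(\hat P-\bar P)(s|z)\,ds$. Couple the two models by the simulation rule of Appendix A.2, so that a trajectory under $\bar P$ is a prefix of one under $\hat P$. The probability that it stops early is $p_{\rm stop}=\bar{\mathbb E}^\pi\sum_h\delta(z_h)$.

Since $(\sqrt{\hat P}-\sqrt{\bar P})^2\le\hat P-\bar P$, we have $\bar D\le2D+2\delta$. Therefore
$$\hat J(\pi)\le\bar J(\pi)+p_{\rm stop},\qquad\bar{\mathbb E}^\pi[1\wedge\bar Y]\le2\,\hat{\mathbb E}^\pi[1\wedge Y]+2p_{\rm stop}.\tag{7}$$
A union bound also gives
$$p_{\rm stop}\le\hat{\mathbb E}^\pi\Big[\mathbf 1\{Y>1\}+\sum_{h<H}\delta(z_h)\mathbf 1\{Y_h\le1\}\Big].\tag{8}$$

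**Step 3: Truncation is rare on average.** Fix $h<H$. Let $\delta_k$ be the function $\delta$ in iteration $k$ of Explore, and let $g_k=\hat P(\cdot|y_h^k)$. Let $\mathcal K_h$ be the set of $k$ whose trajectory $y^k$ has $Y_h\le1$. Then
$$\sum_{k\in\mathcal K_h}\delta_k(y^k_h)=\int\sum_{k\in\mathcal K_h}\Big(g_k-\sum_{j<k}g_j\Big)_+\le\int\max_{k\in\mathcal K_h}g_k\le2d+2\sum_{k\in\mathcal K_h}D(y_h^k).$$
The first inequality holds because each summand is at most the increase in the running maximum. The second uses $\hat P\le2P+2(\sqrt{\hat P}-\sqrt P)^2$ and Lemma 1 with $E=\mathcal S_{h+1}$.

Every trajectory has $\sum_hD(z_h)\mathbf 1\{Y_h\le1\}\le1\wedge Y$. Sum the last display over $h$, divide by $m$ and use (8). With $\pi$ now the output of Explore,
$$\mathbb E[p_{\rm stop}]\le3\,\mathbb E\big[\hat{\mathbb E}^\pi[1\wedge Y]\big]+2dH/m .$$
We have $dH/m\le1/(\gamma T)$. By Lemma 5 and (7), both $\mathbb E[p_{\rm stop}]$ and the expected average of $\bar e$ over the $m$ calls are
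$$O\big(\mathbb E[\mathrm{Err}(\pi)]+1/(\gamma T)\big).$$

**Step 4: Returning to the true MDP.** By Lemma 5,
$$\hat J(\pi)\ge J(\pi)-16\sqrt{J(\pi)\mathrm{Err}(\pi)}\ge(1-1/\gamma)J(\pi)-64\gamma\,\mathrm{Err}(\pi).$$
Average (6) over the $m$ calls, and substitute this bound, (7) and Step 3. Since $0\le1-2\kappa/\gamma\le1$, we obtain
$$(1-3\kappa/\gamma)\,\mathbb E[J(\pi)]\le J^\star+O\big(\gamma\,\mathbb E[\mathrm{Err}(\pi)]+1/T\big).\qquad∎$$

### A.4 Proofs for Supporting Lemmas

**Proof of Lemma 1.** The claim is trivial for those $z$ with $P(E|z)=0$. For the others, the densities $P(\cdot|z)\mathbf 1_E/P(E|z)$ span a subspace of $L^1$ of dimension $d'\le d$. Their closure is compact and consists of probability densities. Choose $g_1,\dots,g_{d'}$ in this closure to maximize the absolute determinant in a fixed basis. By Cramer's rule, each density in the family equals $\sum_j\alpha_jg_j$ with $|\alpha_j|\le1$. Take $w_E=\sum_jg_j$. ∎

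**Proof of Lemma 2.** We drop the index $i$. If $\mathcal I(N)>\lambda/392$, the claim follows from $Q(\circ)\le\gamma\lambda$. So assume $\mathcal I(N)\le\lambda/392$.

*A one-step error bound.* Let $Q^\star$, $V^\star$ and $\pi^\star$ be optimal for the true MDP, so that $Q^\star=f/H+PV^\star$ and $Q^\star(\circ)=J^\star$. Define
$$U=(V-V^\star)_+,\qquad y=Q-\xi-\bar PU,\qquad\zeta=(y-Q^\star)_+ .$$
Put $g=V\wedge V^\star=V-U$. Then $y\le\hat f/H+\bar Pg$ and $Q^\star\ge f/H+Pg$. Wherever $\zeta>0$, the triangle inequality in $\mathbb R\oplus L^2(g\,ds)$ therefore gives $\sqrt y-\sqrt{Q^\star}\le\sqrt{\bar D}$. Since $y\le Q$, we have everywhere
$$Q-Q^\star\le\bar PU+\xi+\zeta,\qquad\zeta\le2\sqrt{Q\bar D}.\tag{9}$$

*The comparison policy.* Consider a step that arrives at $s$ from $z$, with $\bar P(s|z)>0$. Write $z^\star=(s,\pi^\star(s))$ and $b=b(z,s,\pi^\star(s))$. If $U(s)>0$, let $\rho=V(s)/Q(z^\star)\in(0,1]$. Call the step

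- *settled* if $U(s)=0$;
- *ordinary* if $U(s)>0$, $b<4$ and $\zeta(z^\star)\le Q(z^\star)/4$;
- a *probe* otherwise.

The policy $\tilde\pi$ plays $\pi^\star$ as long as all steps are ordinary. If the first other step is a probe, it plays $\pi^\star(s)$ there with probability $\rho$. In all remaining cases, and at all later steps, it is greedy.

Call a step *active* if all earlier steps are ordinary. At an active step, let $\tilde\Delta$ and $\tilde b$ be the expected gap and bonus of $\tilde\pi$ given $(z,s)$. We claim that
$$U(s)+\tfrac34\tilde\Delta\le\tfrac12\tilde b+\Gamma(z,s)+\mathbf 1\{\text{ordinary}\}\,(\bar PU+\xi)(z^\star),\tag{10}$$
where
$$\Gamma(z,s)=\frac{98\,(Q(z)+1/T)\,N(z^\star)\bar D(z^\star)}{\lambda\,\bar P(s|z)}.$$
At a settled step the left side of (10) is zero. At any other step, $\tilde b\ge\rho b$. If also $b<4$, then (9), the AM–GM inequality and the definition of $r$ give
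$$7\rho\,\zeta(z^\star)\le14\sqrt{\rho V(s)\bar D(z^\star)}\le\tfrac12\rho b+\frac{98\,V(s)\bar D(z^\star)}{b}\le\tfrac12\tilde b+\Gamma(z,s).\tag{11}$$

At an ordinary step, $U(s)+\tilde\Delta=Q(z^\star)-Q^\star(z^\star)$. Moreover,
$$(1-\rho)\,\zeta(z^\star)=\frac{\Delta(z^\star)\,\zeta(z^\star)}{Q(z^\star)}\le\frac{\tilde\Delta}4 .$$
So (10) follows from (9) and (11).

At a probe, $U(s)\le V(s)$ and $\tilde\Delta=\rho\Delta(z^\star)\le V(s)$. The left side of (10) is thus at most $\frac74\rho\,Q(z^\star)$. If $b=4$, this is at most $\tilde b/2$. If $b<4$, then $Q(z^\star)<4\zeta(z^\star)$ and (11) applies. This proves (10).

*Summing.* Take the expectation of (10) under $\tilde\pi$ and $\bar P$, summed over the active steps. Write $\tilde C=C(\tilde\pi)$.

- The terms in $U$ telescope to $\bar PU(\circ)$.
- The gaps sum to $\tilde C$, since inactive steps are greedy.
- Every active step has $h\le\sigma$. So the bonuses sum to at most $B(\tilde\pi)\le\tilde C+G$.
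- Integrating $\Gamma$ against $\bar P(s|z)$ cancels that factor in its denominator. By (5), $\bar{\mathbb E}^{\tilde\pi}[Q(z_{h-1})+1/T]\le\gamma\lambda+\tilde C+\varepsilon_0$ for each $h$.

Therefore
$$\bar PU(\circ)+\tfrac34\tilde C\le\tfrac12(\tilde C+G)+\frac{98}{\lambda}\big(\gamma\lambda+\tilde C+\varepsilon_0\big)\int N\bar D\,dz+\varepsilon_0 .$$
Since $\frac{98}\lambda\int N\bar D\,dz\le\frac14$, the terms in $\tilde C$ cancel, leaving
$$\bar PU(\circ)\le G/2+98\gamma\int N\bar D\,dz+\tfrac54\varepsilon_0.$$
Finally, apply (9) at $\circ$, where $\xi(\circ)\le\varepsilon_0$ and $\zeta(\circ)\le2\sqrt{\gamma\lambda\bar D(\circ)}\le\lambda+\gamma\bar D(\circ)$. ∎

**Proof of Lemma 3.** Condition on $Q$. Note that $1/n\le\lambda\le1$. By the definition of $\nu_i$,
$$\mathbb E[B_i(\pi_i)]=\mathbb E\sum_{h,a}\int_{\mathcal S_h}\nu_i(s,a)\,b_i(z^i_{h-1},s,a)\,ds.\tag{12}$$
Fix $h$. For $1\le k\le\lceil\log_2T\rceil$, let
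$$E_k=\{s\in\mathcal S_h:2^{k-1}/T<V(s)\le2^k/T\}.$$
For $z\in\mathcal Z_{h-1}$, call $s$ *bad for $z$* if one of the following holds, and *good* otherwise:

(a) $\bar P(s|z)>4P(s|z)$;

(b) $s\in E_k$ for some $k$ with $P(E_k|z)>4\bar P(E_k|z)$;

(c) $\xi(z)>1/T$.

*Bad states.* In case (a), $\bar P\le4(\sqrt{\bar P}-\sqrt P)^2$ at $s$. In case (b),
$$\bar P(E_k|z)\le\Big(\sqrt{P(E_k|z)}-\sqrt{\bar P(E_k|z)}\Big)^2\le\int_{E_k}\big(\sqrt P-\sqrt{\bar P}\big)^2.$$
So the bad states have $\bar P(\cdot|z)$-mass at most $5\bar D(z)+T\xi(z)$. Bonuses are at most $4$, and $\bar Y\le3H$. Hence bad states contribute at most $60H\bar e+4T\,\mathbb E[\varepsilon_0]$ to the average of (12) over $i$, summed over all layers.

*Good states.* For almost every good $s$, we have $\bar P(s|z)\le4w_{\mathcal S_h}(s)$. Since (c) fails, $Q(z)+1/T\ge\bar PV(z)$. So for almost every good $s\in E_k$ with $\bar P(s|z)>0$,
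$$\frac{\bar P(s|z)V(s)}{Q(z)+1/T}\le\frac{2\bar P(s|z)}{\bar P(E_k|z)}\le\frac{8P(E_k|z)\,w_{E_k}(s)}{\bar P(E_k|z)}\le32\,w_{E_k}(s).$$
If $V(s)\le1/T$, the left side is at most $\bar P(s|z)$. Let $w=32(w_{\mathcal S_h}+\sum_kw_{E_k})$. We have shown that
$$\bar P(s|z)\le r(z,s)\le w(s)\ \text{ for almost every good }s,\qquad\int w\le32d\log_2(4T).$$

Fix $(s,a)$ with $w(s)>0$. Define
$$\alpha_i=\frac{\nu_i(s,a)\,\mathbf 1\{s\text{ is good for }z^i_{h-1}\}}{n\,w(s)}\le\frac1n,\qquad\beta_i=\sum_{j<i}\alpha_j\le1 .$$
Then $N_i(s,a)\ge\beta_iw(s)$, so the bonus is at most $4\wedge(\lambda/\beta_i)$ whenever $\alpha_i>0$.

The indices with $\beta_i<\lambda$ have $\sum\alpha_i\le2\lambda$. The others have $\alpha_i\le\beta_i$, and so $\alpha_i/\beta_i\le2\log(\beta_{i+1}/\beta_i)$. Hence
$$\sum_i\alpha_i\big(4\wedge(\lambda/\beta_i)\big)\le8\lambda+2\lambda\log(1/\lambda)\le4\lambda\log_2(4T).$$
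Multiply by $w(s)$, integrate over $s$, and sum over $a$ and $h$. Good states contribute at most $\kappa\lambda$. ∎

**Proof of Lemma 4.** Write $N=N_{n+1}$, and let $q$ be the fraction of the $n$ simulations with $\bar Y>1$. At $(s,a)\in\mathcal Z_h$, split the terms of $N=\frac1n\sum_i\nu_i$ into three groups:

- $N'$ contains the terms whose simulation has $\bar Y_{h-1}\le1$;
- $N''$ contains the remaining terms with $b_i(z^i_{h-1},s,a)=4$;
- $N'''$ contains the rest.

There are at most $qn$ terms in $N'''$. Each is unsaturated, so $\nu_i\le r\le4N_i/\lambda\le4N/\lambda$. Hence $N'''\le4qN/\lambda$ pointwise.

If $q\le\lambda/8$, it follows that $N\le2N'+2N''$. Otherwise $\lambda<8q$. Since $\bar D\le3$, in both cases
$$\lambda\wedge\mathcal I(N)\le2\Big(\bar D(\circ)+\int N'\bar D\,dz\Big)+6\int N''\,dz+8q .$$

We bound the expectation of each term. Given the simulation up to $z^i_{h-1}$, the function $\nu_i$ on $\mathcal Z_h$ is either zero or the conditional density of $z_h^i$. With $\bar Y_{-1}=0$, every trajectory satisfies
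$$\sum_{h\ge0}\bar D(z_h)\mathbf 1\{\bar Y_{h-1}\le1\}\le4\wedge\bar Y .$$
So the term in parentheses has expectation at most $4\bar e$.

Next, $\mathbb E\int N''dz$ is the probability that a uniformly chosen simulation has a first saturated step $\sigma$ with $\bar Y_{\sigma-1}>1$. This is at most $\mathbb E[q]$, and $\mathbb E[q]\le\bar e$. The total is at most $(8+6+8)\bar e$. ∎

## B Proof of Proposition 2

**The predictor.** Let $\omega_t(M)\propto\exp\big(-\frac14\sum_{t'<t}\ell_{\log}(M(x_{t'}),\tau_{t'})\big)$. For the context $x_t$ and a pair $z$, the formula for $\sqrt{D(z)}$ defines a pseudometric $\varrho_z$ between models. Let $\mathrm{rad}_z(M)$ be the least radius of a closed ball around $M$ with $\omega_t$-mass greater than $1/2$. At each $z$, the prediction $\hat M_t$ copies the transition and loss of a model that minimizes $\mathrm{rad}_z$.

**Comparison with a random model.** Fix a trajectory. Put $\theta_h=\mathrm{rad}_{z_h}(M^\star)^2$ and $Y^M=\sum_h\varrho_{z_h}(M,M^\star)^2$. Two balls of mass greater than $1/2$ intersect, so $D(z_h)\le4\theta_h$.

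By minimality of the radius, for each $h$ the event $\varrho_{z_h}(M,M^\star)^2\ge\theta_h$ has $\omega_t$-probability at least $1/2$. Using $1\wedge(\alpha y)\ge\alpha(1\wedge y)$ for $\alpha\in[0,1]$, we get
$$\mathbb E_{M\sim\omega_t}[1\wedge Y^M]\ge\tfrac12\Big(1\wedge\sum_h\theta_h\Big)\ge\tfrac18(1\wedge Y).\tag{13}$$

**The potential.** Let $\Lambda_{t,M}=\exp\big(\ell_{\log}(M^\star(x_t),\tau_t)-\ell_{\log}(M(x_t),\tau_t)\big)$. Its square root is a product of one factor per transition and one per loss.

A transition factor has conditional mean $1-\frac12D_{\mathrm H}^2(P_M(\cdot|z),P(\cdot|z))$. By convexity in $\ell_h$, a loss factor has conditional mean at most
$$\sqrt{f_Mf}+\sqrt{(1-f_M)(1-f)}\le1-\tfrac12\big(\sqrt{f_M}-\sqrt f\big)^2.$$
Multiplying along the trajectory gives $\mathbb E^{\pi_t}[\Lambda_{t,M}^{1/2}\exp(Y^M/2)]\le1$. By Cauchy–Schwarz,
$$\mathbb E^{\pi_t}\big[\Lambda_{t,M}^{1/4}\big]\le\big(\mathbb E^{\pi_t}[\exp(-Y^M/2)]\big)^{1/2}\le1-\tfrac16\,\mathbb E^{\pi_t}[1\wedge Y^M].$$

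The potential $\log\sum_M\prod_{t'\le t}\Lambda_{t',M}^{1/4}$ starts at $\log|\mathcal M|$. It is never negative, because $M^\star$ contributes $1$ to the sum. By the last display, Jensen's inequality and (13), it falls in expectation by at least $\mathbb E[\mathrm{Err}_t(\pi_t)]/48$ in episode $t$. This proves (1). ∎

## C Proofs for the Lower Bounds

We use two facts about $K$-armed bandits with $K\ge2$, binary losses, $T_0$ rounds, and one special arm drawn uniformly at random.

**(i)** Suppose the special arm has mean $1/2-\epsilon$ and the others have mean $1/2$. If $T_0\ge K$ and $\epsilon$ is a suitable constant multiple of $\sqrt{K/T_0}$, every algorithm has expected regret $\Omega(\sqrt{KT_0})$ against the special arm (Auer et al., 2002, proof of Theorem 5.1).

**(ii)** Suppose the special arm has loss $0$ and the others have loss $1$. Every algorithm has expected regret $\Omega(K\wedge T_0)$, because it finds the special arm within $t$ rounds with probability at most $t/K$.

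**Proof of Theorem 2.** Let $j=\lfloor\log_2d\rfloor-2$. Each layer contains a waiting state, the nodes of a binary tree of depth $j$, and two absorbing states called good and bad. There are at most $d$ states per layer, so the rank is at most $d$.

The learner starts in the waiting state. It leaves for the root at a step of its choice in $\{1,\dots,\lfloor H/4\rfloor\}$, descends deterministically to a leaf of its choice, and takes one of $A$ actions. It then moves to the bad state with a probability that depends on these three choices, and to the good state otherwise. This happens by layer $H/2$. The loss is $1$ in the bad state at layers above $H/2$, and $0$ everywhere else.

An episode is thus one round of a bandit with $K=\lfloor H/4\rfloor2^jA$ arms, with losses scaled by a factor in $[1/2,1]$. Here $dAH/64\le K\le dAH$.

Take $k$ contexts, each with an independent uniformly random special arm, and one more context in which all losses are zero. The class has $K^k$ models, and one context gives no information about another.

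If $L\ge kK$, use (i). Show each of the $k$ contexts for $\lfloor L/k\rfloor$ episodes, and then show the zero-loss context. We have $L^\star\le L$. The regret is $\Omega(\sqrt{LKk})$, and $\sqrt{LKk}\ge Kk$.

If $L<kK$, use (ii). Show each of the $k$ contexts for $K$ episodes while time remains, and then show the zero-loss context. We have $L^\star=0$. The regret is $\Omega(T\wedge Kk)$, and $Kk\ge\sqrt{LKk}$. ∎

**Proof of Proposition 1.** Let $K=2^j=\sqrt T$. With probability $1-1/K$, the first state is an absorbing state with zero loss. Otherwise it is the root of a binary tree of depth $j$, in which the action selects the child. Internal nodes and one special leaf have loss $0$, and the other leaves have loss $1$. The class consists of the $K$ choices of special leaf, and $L^\star=0$.

Each layer has at most $K$ tree nodes, and no policy reaches one of them with probability above $1/K$. So the coverability is at most $2(1+1)=4$.

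The number of episodes that start at the root is binomial with mean $K$, and it is independent of the special leaf. It is at least $K$ with probability at least $1/2$. By (ii), the expected regret is $\Omega(K/H)=\Omega(\sqrt T/\log T)$. ∎
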